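# The Minimax Rate of Learning Rewards in Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader with $m$ actions learns the $d$-dimensional linear reward of a logit follower with $n$ actions by committing to mixed strategies and observing the responses. After a warm-up, the algorithm of Bergerault, Kone and Ramponi (2026) has Stackelberg sub-optimality $\tilde O(d\sqrt{(1+\beta)/N})$ from $N$ interactions, where $\beta$ is the inverse temperature times the parameter radius. Their lower bound is $\Omega(\sqrt{d/N})$. We close this gap. With a comparable warm-up, we obtain $O(\sqrt{dH/N})$, where $H\le d$ and, up to logarithms, $H=\min\{d,m,n,1+\beta^2\}$. We prove a lower bound that matches up to a universal constant whenever $d\le m(1+\beta/m)^{cm}$. Above this threshold the rate saturates, and we determine it up to the constant in the exponent. The upper bound rests on the fact that rounding a mixed strategy to $\lceil\beta^2\rceil$ actions keeps a constant fraction of its Fisher information.

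## 1 Introduction

A learned model of an opponent is useful to a leader only if it predicts the response to strategies that have not yet been tried. Active inverse reinforcement learning (IRL) chooses interactions with this purpose in mind. The estimated reward can then be reused for many objectives of the leader.

Bergerault, Kone and Ramponi (2026), abbreviated BKR, give a finite-sample analysis of this problem in normal-form games. Their Theorem 2 uses a warm-up of $\tilde O(\beta e^{2\beta}nd^2\log(1/\delta))$ rounds followed by $K$ adaptive rounds. With probability $1-\delta$, the resulting sub-optimality is

$$\tilde O\Big(R_{\max}\sqrt{d\,(d\beta+d+\log(1/\delta))/K}\Big).\tag{1}$$

Their lower bound is of order $R_{\max}\sqrt{d/K}$. They also state a matching bound in expectation, but integrating (1) gives a factor $d$ rather than $\sqrt d$.

In a bandit with few arms, a union bound removes such a gap. Here there is a continuum of strategies, and a mixture can provoke responses that no pure action provokes. We therefore ask:

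> *how much does the leader pay for having to predict the response to every mixed strategy?*

**Contributions.**

- We replace (1) by $O\big(R_{\max}\sqrt{d(H+\log(1/\delta))/N}\big)$, where $N$ counts all rounds and $H\le d$ is defined in (2). There are no hidden logarithms, and the bound holds for all leader rewards at once (Theorem 2). If $\beta$ or $n$ is bounded, then $H=O(\log m)$.
- We prove a lower bound with the same $H$ for all adaptive IRL algorithms (Theorem 1), and deduce the minimax rate (Theorem 3).
- For $d\le m$, we show that knowing the leader's reward during exploration saves at most a factor $O(\sqrt{\log m})$. In particular, $d/\sqrt N$ is unavoidable already in $d\times d$ games with $\beta=\sqrt d$.

**Related work.** The best later bound we know is due to Zhang (2026), whose regret guarantee for Markov games yields a leading term $\tilde O(d/\sqrt N)$ at horizon one. We replace $d$ by $\sqrt{dH}$ in this term. Zhang's additive cost is polynomial in $\beta$ for fixed $n$, whereas our warm-up remains exponential, as in BKR. Our algorithm follows the two-stage designs of Jun et al. (2021) and Lee and Oh (2026), who treat finitely many feature vectors. Appendix A gives further comparisons and credits.

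## 2 Preliminaries and formal setup

**Notation.** The symbols $c,C,\lesssim,\gtrsim$ involve only positive universal constants. Unmarked norms are Euclidean, $\|x\|_A^2=x^\top Ax$, and $e_a$ is a coordinate vector. The action sets satisfy $|\mathcal A|\le m$ and $|\mathcal B|\le n$. Leader strategies belong to the simplex $\Delta(\mathcal A)$.

### 2.1 Modeling assumptions

We use the model of BKR.

**Assumption 1 (Linear rewards).** The follower's reward is $\langle\phi(a,b),\omega\rangle$. The features $\phi(a,b)\in\mathbb R^d$ are known and have norm at most $1$. The unknown parameter satisfies $\|\omega\|\le S$.

**Assumption 2 (Logit response).** Let $\eta>0$ be the inverse temperature, and put $\theta=\eta\omega$ and $\beta=\eta S$. The response to $\mu\in\Delta(\mathcal A)$ is drawn from

$$\nu^\theta_\mu(b)\propto\exp\langle\psi_\mu(b),\theta\rangle,\qquad \psi_\mu(b)=\sum_a\mu(a)\phi(a,b).$$

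We estimate $\theta$, which satisfies $\|\theta\|\le\beta$. The Fisher information of $\mu$ is $I_\mu(\theta)=\operatorname{Cov}_{\nu^\theta_\mu}(\psi_\mu)$.

### 2.2 Learning objective

For a leader reward $r$, let $R_{\max}=\|r\|_\infty$ and $r_\mu(b)=\sum_a\mu(a)r(a,b)$. Define

$$J_\theta(\mu)=\sum_b\nu^\theta_\mu(b)r_\mu(b),\qquad \operatorname{SubOpt}(\hat\mu)=\max_\mu J_\theta(\mu)-J_\theta(\hat\mu).$$

**Definition 1 (Minimax risk).** An *IRL algorithm* knows $\phi$ and $\beta$. It adaptively chooses at most $N$ strategies and observes one response to each. It then receives $r$ and returns $\hat\mu$. The minimax risk is

$$\mathfrak R_N=\sup_{\mathcal A,\mathcal B,\phi}\ \inf_{\text{algorithm}}\ \sup_{\|\theta\|\le\beta,\ \|r\|_\infty\le1}\mathbb E\operatorname{SubOpt}(\hat\mu).$$

The algorithm of BKR has this form, since it does not use $r$ to collect data.

**Definition 2 (Complexity terms).** Let

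$$k=\min\{m,n,\lceil\beta^2\rceil\},\qquad \Lambda=\min\{\log n,\ m\log(1+\beta/m)\}.$$

For $\kappa>0$, set

$$H=\min\{d,\ k\log(em/k)+\Lambda\},\qquad V_\kappa=\min\{d,\ mn,\ m(1+\beta/m)^{\kappa m}\}.\tag{2}$$

Both are nondecreasing in $d,m,n$, and $H\ge\min\{d,\log(em)\}$. We have $\Lambda\le k$ unless $n>e^m$.

## 3 On the hardness of learning mixed commitments

**Theorem 1 (Minimax lower bound).** *Let $d,n\ge2$, $m\ge8$, $\beta>0$ and $N\ge Cd^7(1+\beta^{-2})$. Put $c_0=1/600$.*

*(a) We have $\mathfrak R_N\ge c\sqrt{V_{c_0}H/N}$.*

*(b) There are a feature map and a reward with $\|r\|_\infty\le1$ such that every algorithm, even one given $r$ in advance, satisfies*

$$\sup_{\|\theta\|\le\beta}\mathbb E\operatorname{SubOpt}(\hat\mu)\ge c\sqrt{\min\{d,m\}\min\{d,k\}/N}.$$

In the hard game, the follower has uninformative actions whose logits form a Hadamard matrix scaled by about $\sqrt k$. These actions become likely when the leader concentrates its strategy. The leader must therefore solve about $k$ identification problems together, each with a weak signal. The proof is in Appendix B.

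## 4 Active Stackelberg IRL at the optimal rate

### 4.1 Combining optimal design and sparse mixtures

Write $|u|_*=\max_{a,b,b'}\langle\phi(a,b)-\phi(a,b'),u\rangle$. We start from a form of the transfer lemma of BKR.

**Lemma 1 (Reward transfer).** *If $\hat\mu$ maximizes $J_{\hat\theta}$, then*

$$\operatorname{SubOpt}(\hat\mu)\le2R_{\max}\sup_\mu\|\nu_\mu^{\hat\theta}-\nu_\mu^\theta\|_1\le2R_{\max}\,e^{|\hat\theta-\theta|_*/2}\sup_\mu\|\hat\theta-\theta\|_{I_\mu(\theta)}.$$

BKR bound the last supremum over a whole confidence ellipsoid, which costs $\sqrt d$. The next two lemmas reduce this cost to $\sqrt H$. Let $\mathcal N_q$ be the set of strategies whose entries are multiples of $1/q$.

**Lemma 2 (Rounding preserves information).** *For every strategy $\mu$ and integer $q\ge1$, there is a random $\tilde\mu\in\mathcal N_q$ such that, for all $\|\theta\|\le\beta$, all $b,b'$ and every matrix $A$,*

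$$\nu_\mu^\theta(b)\nu_\mu^\theta(b')\|A\mu\|^2\le e^{8\beta^2\min\{q,m\}/q^2}\ \mathbb E\big[\nu_{\tilde\mu}^\theta(b)\nu_{\tilde\mu}^\theta(b')\|A\tilde\mu\|^2\big].$$

*In particular, $I_\mu(\theta)\preceq e^8\,\mathbb E I_{\tilde\mu}(\theta)$ when $q=\lceil\beta^2\rceil$.*

**Lemma 3 (Uniform Fisher bound).** *Let $\|\theta\|\le\beta$, and let a fixed $G\succ0$ satisfy $\operatorname{tr}(G^{-1}I_\mu(\theta))\le\tau$ for all $\mu$. Let $\zeta$ be a random vector with*

$$\mathbb P(\langle v,\zeta\rangle>t)\le e^{-t^2/4}\quad\text{for all unit }v\text{ and }t>0.\tag{3}$$

*For each $L\ge0$, with probability at least $1-e^{-L}$,*

$$\sup_\mu\|G^{-1/2}\zeta\|^2_{I_\mu(\theta)}\lesssim\tau(H+L).$$

> **Proof roadmap.**
>
> (i) *Design.* A pilot estimate gives a design with $\tau\lesssim d/N$.
>
> (ii) *Estimation.* Given the pilot, the remaining observations are independent. The error of the maximum likelihood estimator (MLE) is then $G^{-1/2}\zeta$ plus a small remainder, where $\zeta$ is the normalized score.
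>
> (iii) *Uniformity.* Lemma 3 controls the main term for all mixtures, and Lemma 1 converts this into sub-optimality.

### 4.2 A two-stage algorithm

We work on the span of the differences $\phi(a,b)-\phi(a,b')$. A distribution $w$ over a set of strategies is *D-optimal at $\theta'$* if it maximizes $\log\det\mathbb E_{\mu\sim w}I_\mu(\theta')$ on this span. We take $w$ with at most $d^2+1$ atoms (Fact 2, Appendix E). A *batch* from $w$ plays each atom $\mu$ exactly $\lceil Nw(\mu)/4\rceil$ times.

**Algorithm 1.**

1. Compute a D-optimal design $w_0$ at $0$ over pure actions.
2. Collect a batch from $w_0$, and let $\theta_0$ be its MLE.
3. Compute a D-optimal design $w_1$ at $\theta_0$ over $\Delta(\mathcal A)$.
4. Collect a fresh batch from $w_0$ and a batch from $w_1$. Return the MLE $\hat\theta$ of these two batches.

Each MLE is computed without a norm constraint, and is set to $0$ if no maximizer exists.

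**Theorem 2 (Sub-optimality guarantee).** *Let $\delta\in(0,1)$ and*

$$N\ge Ce^{2\beta}nd\,\big(d\log(en)+\log(1/\delta)\big).\tag{4}$$

*Algorithm 1 uses at most $N$ interactions. With probability at least $1-\delta$, for every leader reward $r$ and every maximizer $\hat\mu$ of $J_{\hat\theta}$,*

$$\operatorname{SubOpt}(\hat\mu)\le CR_{\max}\sqrt{\frac{\min\{d,mn\}\,\big(H+\log(1/\delta)\big)}{N}}.$$

*If (4) holds with $\delta=1/N$, then $\mathbb E\operatorname{SubOpt}(\hat\mu)\le CR_{\max}\sqrt{\min\{d,mn\}H/N}$.*

**Remark 1.** For $\beta\ge1$, condition (4) is at most of the order of the warm-up of BKR. It also implies $\beta\le\log N$, so $H\lesssim\log(em)\log^2N$. Algorithm 1 therefore attains the expected rate $\tilde O(\sqrt{d/N})$ that they state. By Theorem 1(b), the hidden factor cannot be polylogarithmic in $d,m,n,\beta$ alone.

For very large $d$, a uniform design over a grid does better. Combining the two designs gives the following.

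**Theorem 3 (Minimax rate).** *There is a universal constant $C_0$ such that, for all $d,n\ge2$, $m\ge8$, $\beta>0$ and $N\ge N_0(d,m,n,\beta)$,*

$$c\sqrt{V_{c_0}H/N}\ \le\ \mathfrak R_N\ \le\ C\sqrt{V_{C_0}H/N}.$$

*The two sides agree up to a universal constant if $\min\{d,mn\}\le m(1+\beta/m)^{c_0m}$, and also if $\beta\le1$.*

Some special cases follow.

| Regime | Order of $\sqrt N\,\mathfrak R_N$ | Bound (1), without logarithms |
|---|---|---|
| $\beta\le1$, $\log m\le d\le m$ | $\sqrt{d\log m}$ | $d$ |
| $n=2$, $\log m\le d\le m$ | $\sqrt{d\log m}$ | $d\sqrt{1+\beta}$ |
| $m=n=d$, $1\le\beta\le\sqrt d$ | $\beta\sqrt{d\log(ed/\beta^2)}$ | $d\sqrt\beta$ |
| $m=n=d$, $\beta\ge\sqrt d$ | $d$ | $d\sqrt\beta$ |
| $m=n$, $d=m^2$, $\beta\ge\sqrt m$ | $m^{3/2}$ | $m^2\sqrt\beta$ |

## 5 Conclusion

Predicting the response to every mixture costs a factor $\sqrt H$. In $d\times d$ games, this factor grows from $\sqrt{\log d}$ to $\sqrt d$ as $\beta$ grows from $1$ to $\sqrt d$.

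**Future directions.** Our results concern the leading statistical term. We have not optimized the warm-up, the exponent in $V_\kappa$, or the computation. When $r$ is known during exploration, our bounds leave a factor $\sqrt{\log m}$ for $d\le m$ and can leave a larger gap for $d>m$.

# Appendix

## A Previous work

**Learning from quantal responses.** Wu et al. (2022) recover follower rewards at a cost that depends on the smallest response probability. Chen et al. (2023) and Zhang (2026) study Markov games. Zhang also proves a lower bound of order $d\sqrt N$ on cumulative regret, and uses the fact that some optimal commitment has at most $n$ atoms. Case 2 in the proof of Lemma 3 applies the same support argument to the Fisher norm.

**Pure exploration.** Liu et al. (2026) show that simple regret in logistic bandits is linear in $d$, using a hypercube of arms. This agrees with (2), since $H=d$ when $\log m\ge d$. Maiti et al. (2026) characterize non-adaptive identification in linear bandits by a Gaussian width. Lemma 3 bounds an analogous quantity for mixed commitments.

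**Techniques.** The warm-up design and Lemma 1 come from BKR. Appendix C is a standard self-concordance argument (Bach, 2010), close to those of Jun et al. (2021) and Lee and Oh (2026). Sampling a sparse mixture is Maurey's empirical method, used in games by Althöfer (1994). The independent prior in Appendix B.3 follows Arias-Castro et al. (2013). The new ingredients are Lemmas 2 and 3, the hard game with its shifted rewards, and the saturation bound in Appendix D.5.

## B Hardness results

### B.1 The hard game

Fix a sufficiently small universal $c_1>0$. Let $\ell$, $M$ and $g$ be the largest powers of two satisfying, in turn,

$$\ell\le\max\{1,c_1\min\{k,d\}\},\qquad M\le\frac m{4\ell},\qquad g\le\max\Big\{1,\min\Big\{\frac n{6\ell},(1+\beta/m)^{c_0m}\Big\}\Big\}.$$

Then $\ell\le\min\{m/8,d-1\}$ and $M\ge\max\{2,m/(8\ell)\}$. If $\ell\ge2$, we also have $6\ell\le n$, $4\sqrt\ell\le\beta/8$ and $M\ge1/(8c_1)$.

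Put $m_0=\lfloor m/8\rfloor\ge m/16$ and $\gamma=75g^{2/m_0}\log g$. Since $\sqrt{1+x}\log(1+x)\le x$ for $x\ge0$,

$$\gamma\le75c_0m\sqrt{1+\beta/m}\,\log(1+\beta/m)\le\beta/8.$$

A ball of radius $x\sqrt{m_0}$ in $\mathbb R^{m_0}$ has volume at most $(5x)^{m_0}$. A maximal packing therefore contains $g$ points $w_1,\dots,w_g\in[0,1]^{m_0}$ at mutual distances at least $g^{-1/m_0}\sqrt{m_0}/5$.

**Leader actions.** There are three types, with $2\ell M+\ell+2m_0\le m$ actions in total.

- *Probes* are triples $(i,a,\varsigma)\in[\ell]\times[M]\times\{\pm1\}$. Let $y_i$ be the mass of $\mu$ on probes with first index $i$.
- *Selectors* are indexed by $j\in[\ell]$. Let $\sigma_j$ be their masses, and put $\sigma=\sum_j\sigma_j$.
- *Steering actions* are pairs $(t,0),(t,1)$ with $t\in[m_0]$. For $o\in[g]$, put
$$\chi_o(\mu)=-\gamma\sum_t\big[\mu(t,0)w_{o,t}^2+\mu(t,1)(1-w_{o,t})^2\big].$$

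**Follower actions.** Let $F_1=0$, and let $F_2,\dots,F_\ell$ be the nonconstant rows of the $\ell\times\ell$ Sylvester–Hadamard matrix. Put $\lambda=3\log\ell$. For each index $\iota=(o,j)\in[g]\times[\ell]$, the follower has six actions, with these base logits:

- two *signals* $(\iota,\pm)$, both with logit $\chi_o-\lambda(\sigma-\sigma_j)$;
- two *escapes* with logits $\chi_o\pm\sqrt{2\ell}\langle F_j,y\rangle-\log\ell$;
- two more escapes with logits $\chi_o\pm\sqrt{2\ell}\langle F_j,y\rangle-\lambda\sigma$.

If $n\ge6$, then $6g\ell\le n$. If $n<6$, then $g=\ell=1$, and we delete the escapes.

Each base logit is affine in $\mu$, so it equals $\sum_a\mu(a)z^0(a,b)$ for a matrix $z^0$. If $\ell=1$, then $|z^0|\le\gamma$. Otherwise $|z^0|\le\gamma+\sqrt{2\ell}+3\log\ell\le\gamma+4\sqrt\ell$. In both cases $|z^0|\le\beta/4$.

Let $p_\mu(\iota)$ be the total probability of the two signals $(\iota,\pm)$ under the base logits.

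**Lemma 4 (Properties of the base game).**

*(i) Every $\mu$ satisfies $\ell\|y\|^2\sum_\iota p_\mu(\iota)\le1$.*

*(ii) For every label $Z=(\iota,(a_i,\varsigma_i)_{i\le\ell})$, there is a strategy $\mu_Z$ with $p_{\mu_Z}(\iota)\ge1/8$ that puts mass $1/(3\ell)$ on each probe $(i,a_i,\varsigma_i)$ and none on the other probes.*

*Proof.* If the escapes were deleted, both claims are immediate. Otherwise, put

$$K(y)=\frac1\ell\sum_j\cosh\big(\sqrt{2\ell}\langle F_j,y\rangle\big).$$

By $\cosh x\ge1+x^2/2$ and orthogonality,

$$K(y)\ge1+\ell\|y\|^2-\Big(\sum_iy_i\Big)^2\ge\ell\|y\|^2.$$

For fixed $o$, the exponentiated logits of the escapes sum to $2e^{\chi_o}K(y)(1+\ell e^{-\lambda\sigma})$. Those of the signals sum to

$$2e^{\chi_o}\sum_je^{-\lambda(\sigma-\sigma_j)}\le2e^{\chi_o}(1+\ell e^{-\lambda\sigma}),$$

because $\sum_j(e^{\lambda\sigma_j}-1)\le e^{\lambda\sigma}-1$. Hence signals have total probability at most $1/K(y)$, which proves (i).

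For (ii), write $\iota=(o,j)$. Besides the prescribed probes, put mass $1/3$ on selector $j$, mass $w_{o,t}/(3m_0)$ on $(t,1)$, and mass $(1-w_{o,t})/(3m_0)$ on $(t,0)$. For $o'\ne o$,

$$\chi_o-\chi_{o'}=\frac{\gamma}{3m_0}\|w_o-w_{o'}\|^2\ge\log g.$$

So the first index of the response is $o$ with probability at least $1/2$. Moreover, $K(y)=1$ and $e^{-\lambda\sigma}=1/\ell$. After division by $e^{\chi_o}$, the desired signals have weight $2$, the other signals have weight at most $2$, and the escapes have weight $4$. The conditional probability of the desired signals is thus at least $1/4$. ∎

**Perturbations.** Fix an integer $s\ge1$ with $D:=\ell s\le d-1$, and a *table* of unit vectors $u(i,\iota,a)\in\mathbb R^s$. Let $x_\mu(\iota)\in(\mathbb R^s)^\ell=\mathbb R^D$ have $i$th block

$$\sqrt\ell\sum_{a,\varsigma}\mu(i,a,\varsigma)\,\varsigma\,u(i,\iota,a).$$

Put $v_\mu=\sum_\iota p_\mu(\iota)x_\mu(\iota)$. Since $\|x_\mu(\iota)\|^2\le\ell\|y\|^2$, Lemma 4(i) and Jensen's inequality give

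$$\|v_\mu\|^2\le\sum_\iota p_\mu(\iota)\|x_\mu(\iota)\|^2\le1.\tag{5}$$

A perturbation $h\in\mathbb R^D$ adds $\pm\langle x_\mu(\iota),h\rangle$ to the logit of signal $(\iota,\pm)$. To realize it in the model, let $a$ now range over all leader actions and take

$$\phi(a,(\iota,\pm))=\Big(\frac{2z^0(a,(\iota,\pm))}\beta,\ \pm\frac{x_{e_a}(\iota)}{2\sqrt\ell}\Big),\qquad\theta=\Big(\frac\beta2,\ 2\sqrt\ell\,h\Big).$$

For an escape $b$, take $\phi(a,b)=(2z^0(a,b)/\beta,0)$. Pad with zeros to dimension $d$. Then $\|\phi\|\le1$.

For $h'\in\mathbb R^D$, define a leader reward $r^{h'}$ that vanishes on escapes and satisfies

$$r^{h'}(a,(\iota,\pm))=\tfrac12\big(\pm1-\langle x_{e_a}(\iota),h'\rangle\big).$$

**Lemma 5 (Local behavior).** *Suppose $\sqrt\ell\max\{\|h\|,\|h'\|\}\le\alpha\le\min\{1,\beta/4\}$. Then $\|\theta\|\le\beta$ and $\|r^{h'}\|_\infty\le1$. For every $\mu$, the value $J(\mu)$ under perturbation $h$ and reward $r^{h'}$ satisfies*

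$$\big|J(\mu)-\tfrac12\langle v_\mu,h-h'\rangle\big|\le C\alpha^3,\tag{6}$$

*and the response laws satisfy*

$$\mathrm{KL}(\nu^h_\mu\,\|\,\nu^{h'}_\mu)\le\sum_\iota p_\mu(\iota)\langle x_\mu(\iota),h-h'\rangle^2.\tag{7}$$

*Proof.* The numbers $z_\iota=\langle x_\mu(\iota),h\rangle$ and $z'_\iota=\langle x_\mu(\iota),h'\rangle$ lie in $[-\alpha,\alpha]$, and the norm bounds follow directly. We have

$$J(\mu)=\frac{\sum_\iota p_\mu(\iota)(\sinh z_\iota-z'_\iota\cosh z_\iota)}{2\big(1+\sum_\iota p_\mu(\iota)(\cosh z_\iota-1)\big)},$$

and Taylor expansion gives (6).

By Taylor's theorem for the log-partition function, the divergence in (7) is half the variance of the logit change under some perturbation between $h$ and $h'$. Under that perturbation, the signals with index $\iota$ have probability at most $p_\mu(\iota)\cosh1\le2p_\mu(\iota)$. Bounding the variance by the second moment gives (7). ∎

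### B.2 Proof of Theorem 1(a)

**Dimensions.** Let $s$ be the largest power of two not exceeding $\min\{g\ell M,(d-1)/\ell\}$. Put

$$H_0=\min\{D,\ \ell\log M+\log(g\ell)\}.$$

We have $\ell M\gtrsim m$ and $g\ell\gtrsim\min\{n,(1+\beta/m)^{c_0m}\}$. Hence $D\gtrsim V_{c_0}$ and $\log(g\ell)\ge c_0\Lambda-C$. Also,

$$\ell\log M\gtrsim\min\{k,d\}\log(em/k)\ge1,$$

so $\ell\log M+\log(g\ell)\gtrsim H$. Finally, $H\le\min\{d,m+\Lambda\}\lesssim V_{c_0}$. Therefore

$$D\gtrsim V_{c_0},\qquad H_0\gtrsim H.\tag{8}$$

**A random table.** For each $i$, split the $g\ell M$ pairs $(\iota,a)$ into classes of size $s$. Assign to each class the rows of an $s\times s$ Hadamard matrix divided by $\sqrt s$, after multiplying its columns by fresh independent uniform signs. Two distinct entries for the same $i$ are then either orthogonal, or have an inner product distributed as the mean of $s$ independent signs.

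The algorithm may depend on the table. It suffices to bound its risk from below on average over tables.

Draw a uniform label $Z$, and let $U$ be the unit vector with blocks $\varsigma_iu(i,\iota,a_i)/\sqrt\ell$. For every table,

$$\mathbb E[U\mid\text{table}]=0,\qquad\mathbb E[UU^\top\mid\text{table}]=I/D.\tag{9}$$

We have $x_{\mu_Z}(\iota)=U/3$. For $\iota'\ne\iota$, the inner product $\langle x_{\mu_Z}(\iota'),U\rangle$ has mean zero over tables. The probabilities $p_\mu$ do not depend on the table, so Lemma 4(ii) gives

$$\mathbb E\langle v_{\mu_Z},U\rangle\ge1/24.\tag{10}$$

**Guessing is unlikely.** Put $t_0=10^{-4}/4$. Let $U'$ come from an independent label and the same table. Call $i$ a *collision* if $(\iota,a_i)=(\iota',a_i')$.

The probability of at least $t_0\ell$ collisions is at most

$$(g\ell)^{-1}2^\ell M^{-t_0\ell}\le2(g\ell)^{-1}M^{-t_0\ell/2}.$$

This inequality is clear for $\ell=1$. For $\ell\ge2$, we choose $c_1$ so that $M\ge2^{2/t_0}$.

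Each collision contributes at most $1/\ell$ to $\langle U,U'\rangle$. Given the labels, the remaining blocks contribute $1/D$ times a sum of at most $D$ independent signs. Hoeffding's inequality yields

$$\mathbb P(\langle U,U'\rangle\ge2t_0)\le2(g\ell)^{-1}M^{-t_0\ell/2}+e^{-Dt_0^2/2}\le3e^{-t_0^2H_0/2}.$$

Fix a table and a vector $v$ with $\|v\|\le1$. Suppose the event $\{\langle v,U\rangle\ge1/100\}$ has probability $\pi>0$, and condition both $U$ and $U'$ on this event. Their common conditional mean has norm at least $1/100$, so the conditional mean of $\langle U,U'\rangle$ is at least $4t_0$. As $\langle U,U'\rangle\le1$, it is at least $2t_0$ with conditional probability at least $2t_0$. Hence

$$2t_0\pi^2\le\mathbb P(\langle U,U'\rangle\ge2t_0\mid\text{table}).$$

By Jensen's inequality, any random $v$ in the unit ball that is independent of $Z$ given the table satisfies

$$\mathbb P(\langle v,U\rangle\ge1/100)\le Ce^{-t_0^2H_0/4}.\tag{11}$$

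**Indistinguishability.** For a small universal $c_2>0$, put $\varepsilon^2=c_2DH_0/N$ and $R=D/c_2$. Consider two experiments, in both of which the algorithm receives $r^{h'}$ after exploring.

- Under $\mathbb P$, draw $h$ uniformly from the centered ball of radius $R\varepsilon$, independently of $Z$ and the table. Put $h'=h-\varepsilon U$, and generate responses using $h$.
- Under $\mathbb Q$, draw $h'$ uniformly from the centered ball of radius $(R+1)\varepsilon$, independently of $Z$ and the table. Generate responses using $h'$.

Take $\alpha=\sqrt\ell(R+1)\varepsilon$. Then $\alpha^2\lesssim d^5/N$ and $\alpha^3/\varepsilon\lesssim d^{13/2}/N$. Once $c_2$ is fixed, a large enough constant in the hypothesis on $N$ ensures that Lemma 5 applies and that $\alpha^3/\varepsilon$ is as small as needed.

We compare the laws of the table, $Z$, $h'$, the interaction history and $\hat\mu$. Given the table and $Z$, the two laws of $h'$ are uniform on nested balls. Their divergence is $D\log(1+1/R)\le c_2$.

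Under $\mathbb P$, the history is independent of $Z$ given the table, because exploration does not see $h'$. The chain rule, (7), (9) and (5) therefore give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le c_2+\varepsilon^2\sum_{t\le N}\mathbb E_{\mathbb P}\sum_\iota p_{\mu_t}(\iota)\langle x_{\mu_t}(\iota),U\rangle^2\le c_2+\frac{N\varepsilon^2}D=c_2(1+H_0).$$

**Performance implication.** Let $X=\langle v_{\hat\mu},U\rangle\in[-1,1]$. Under $\mathbb Q$, the output is independent of $Z$ given the table. So $\mathbb E_{\mathbb Q}X=0$, and (11) applies.

If $H_0$ exceeds a large universal constant $H_1$ and $c_2$ is small, Fact 3 gives

$$\mathbb P(X\ge1/100)\le\frac{c_2(1+H_0)+\log2}{t_0^2H_0/8}\le\frac1{100}.$$

If $H_0\le H_1$, Fact 3 gives $\mathbb E_{\mathbb P}X\le\sqrt{2c_2(1+H_1)}$. For small $c_2$, both cases yield $\mathbb E_{\mathbb P}X\le1/50$. By (6) and (10),

$$\mathbb E_{\mathbb P}\operatorname{SubOpt}(\hat\mu)\ge\frac\varepsilon2\Big(\frac1{24}-\frac1{50}\Big)-C\alpha^3\gtrsim\varepsilon.$$

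Together with (8), this proves part (a). ∎

### B.3 Proof of Theorem 1(b)

Take $s=\min\{M,\lfloor(d-1)/\ell\rfloor\}$, so that $D\gtrsim\min\{d,m\}$. Use the table $u(i,\iota,a)=e_{\min\{a,s\}}$ and the fixed reward $r^0$. Now $x_\mu(\iota)=x_\mu$ does not depend on $\iota$. Write $x_{\mu,i}$ for its blocks, and put $p_\mu=\sum_\iota p_\mu(\iota)$.

Independently for each $i$, draw uniform $a_i\in[s]$, $\varsigma_i\in\{\pm1\}$ and $B_i\in\{0,1\}$. Set

$$Y_i=\varsigma_ie_{a_i}/\sqrt\ell,\qquad U=(B_iY_i)_{i\le\ell},\qquad h=\varepsilon U,\qquad\varepsilon=10^{-4}\sqrt{D\ell/N}.$$

Lemma 4(ii) gives $\mathbb E\max_\mu\langle v_\mu,U\rangle\ge1/48$.

Let $T_i=\sum_tp_{\mu_t}\|x_{\mu_t,i}\|^2$. By (5), $\sum_iT_i\le N$. Let $\mathbb P_i$ and $\mathbb Q_i$ be the joint laws of the history and all draws other than $B_i$, given $B_i=1$ and $B_i=0$ respectively. Under $\mathbb Q_i$, the vector $Y_i$ is independent of the history, with mean zero and covariance $I/D$. By (7),

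$$\mathrm{KL}(\mathbb Q_i\|\mathbb P_i)\le\frac{\varepsilon^2}D\,\mathbb E_{\mathbb Q_i}T_i\le\frac{2\varepsilon^2}D\,\mathbb ET_i.$$

Let $\bar U$ be the conditional mean of $U$ given the history. The variable $\langle\bar U_i,Y_i\rangle$ is bounded by $1/\ell$ in absolute value and has mean zero under $\mathbb Q_i$. Fact 3 and Cauchy–Schwarz give

$$\mathbb E\|\bar U\|^2=\frac12\sum_i\mathbb E_{\mathbb P_i}\langle\bar U_i,Y_i\rangle\le\frac1{2\ell}\sum_i\sqrt{\frac{4\varepsilon^2\,\mathbb ET_i}D}\le\varepsilon\sqrt{\frac N{D\ell}}=10^{-4}.$$

Thus $\mathbb E\langle v_{\hat\mu},U\rangle\le\mathbb E\|\bar U\|\le1/100$. Applying (6) with $\alpha=\sqrt\ell\,\varepsilon$,

$$\mathbb E\operatorname{SubOpt}(\hat\mu)\ge\frac\varepsilon2\Big(\frac1{48}-\frac1{100}\Big)-C\alpha^3\gtrsim\varepsilon.$$

Since $\ell\gtrsim\min\{d,k\}$, part (b) follows. ∎

## C Self-concordance and warm-up analysis

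By monotonicity of the bounds, we may assume $|\mathcal A|=m$ and $|\mathcal B|=n$. Projecting $\phi$ and $\theta$ onto the span of the differences $\phi(a,b)-\phi(a,b')$ preserves the responses and the norm bounds. We therefore assume that this span is $\mathbb R^d$, with $1\le d\le mn$. (If it is $\{0\}$, there is nothing to learn.) Then $\sum_aI_{e_a}(\theta')\succ0$ for every $\theta'$.

For all $\theta',u$, the ratio $\nu^{\theta'+u}_\mu/\nu^{\theta'}_\mu$ lies in $[e^{-|u|_*},e^{|u|_*}]$. By Fact 1,

$$e^{-|u|_*}I_\mu(\theta')\preceq I_\mu(\theta'+u)\preceq e^{|u|_*}I_\mu(\theta').\tag{12}$$

Consider any fixed list of strategies $(\mu_t)$ that contains a batch from $w_0$. Let $\mathcal L$ be its log-likelihood, and put

$$G=\sum_tI_{\mu_t}(\theta),\qquad\zeta=G^{-1/2}\nabla\mathcal L(\theta),\qquad\xi=G^{-1/2}\zeta,\qquad\rho^2=\frac{8nde^{2\beta}}N.$$

**Lemma 6 (Warm-up geometry).** *We have $\|\phi(a,b)-\phi(a,b')\|_{G^{-1}}\le\rho$ for all $a,b,b'$, and hence $|u|_*\le\rho\|u\|_G$. The vector $\zeta$ satisfies the inequality in (3) for $t\le2/\rho$. The truncation $\tilde\zeta=\zeta\,\mathbf 1\{\rho\|\zeta\|\le1/8\}$ satisfies it for all $t>0$.*

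*Proof.* Let $W=\mathbb E_{\mu\sim w_0}I_\mu(0)$. All response probabilities are at least $e^{-2\beta}/n$, so Fact 1 gives $G\succeq\frac N4e^{-2\beta}W$. With $\bar\phi_a=\frac1n\sum_b\phi(a,b)$, Fact 2 gives

$$\|\phi(a,b)-\phi(a,b')\|^2_{W^{-1}}\le2\sum_{b''}\|\phi(a,b'')-\bar\phi_a\|^2_{W^{-1}}=2n\operatorname{tr}(W^{-1}I_{e_a}(0))\le2nd.$$

This proves the first claim.

The vector $\zeta$ has identity covariance. It is the sum of the independent centered vectors $G^{-1/2}(\psi_{\mu_t}(b_t)-\mathbb E\psi_{\mu_t}(b_t))$, each of norm at most $\rho$ by convexity. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\lambda\langle v,\zeta\rangle}\le e^{\lambda^2}$ for unit $v$ and $0\le\lambda\le1/\rho$. Markov's inequality with $\lambda=t/2$ gives the tail bound. For $t>2/\rho$, the event $\langle v,\tilde\zeta\rangle>t$ is empty. ∎

**Lemma 7 (Linear expansion).** *If $\rho\|\zeta\|\le1/8$, the MLE exists. Its error $\Delta=\hat\theta-\theta$ satisfies*

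$$|\Delta|_*\le\tfrac12,\qquad\|\Delta-\xi\|_G\le8|\xi|_*\|\zeta\|.$$

*Proof.* The function $\mathcal L$ is strictly concave, so the case $\zeta=0$ is immediate. If $\|u\|_G=4\|\zeta\|>0$, then $|u|_*\le1/2$, and (12) gives

$$\mathcal L(\theta+u)-\mathcal L(\theta)\le(4-8e^{-1/2})\|\zeta\|^2<0.$$

Hence the maximizer exists, with $\|\Delta\|_G\le4\|\zeta\|$ and $|\Delta|_*\le1/2$.

The first-order condition is $G\xi=\bar G\Delta$, where $\bar G=\int_0^1\sum_tI_{\mu_t}(\theta+x\Delta)\,dx$. By (12),

$$\|G^{-1/2}\bar GG^{-1/2}-I\|_{\rm op}\le\int_0^1(e^{x|\Delta|_*}-1)\,dx\le|\Delta|_*.$$

Therefore $\|\Delta-\xi\|_G\le4|\Delta|_*\|\zeta\|$. It follows that

$$|\Delta|_*\le|\xi|_*+\rho\|\Delta-\xi\|_G\le|\xi|_*+\tfrac12|\Delta|_*.$$

So $|\Delta|_*\le2|\xi|_*$, which gives the claim. ∎

## D Analysis of the main algorithm

### D.1 Proof of Lemma 1

Optimality of $\hat\mu$ gives $\operatorname{SubOpt}(\hat\mu)\le2\sup_\mu|J_{\hat\theta}(\mu)-J_\theta(\mu)|$, which implies the first inequality.

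Let $u=\hat\theta-\theta$ and $X(b)=\langle\psi_\mu(b),u\rangle$. The derivative of $x\mapsto\nu_\mu^{\theta+xu}$ has $\ell_1$ norm $\mathbb E|X-\mathbb EX|\le\|u\|_{I_\mu(\theta+xu)}$, with expectations under $\nu_\mu^{\theta+xu}$. Integrate over $[0,1]$ and apply (12). ∎

### D.2 Proof of Lemma 2

Write $q\mu=\lfloor q\mu\rfloor+s\pi$, where $\pi$ is a probability vector and $0\le s\le\min\{q,m\}$ is an integer. Draw $a_1,\dots,a_s$ independently from $\pi$, and set

$$\tilde\mu=(\lfloor q\mu\rfloor+e_{a_1}+\dots+e_{a_s})/q.$$

Then $\mathbb E\tilde\mu=\mu$. Put $W(\mu)=\nu_\mu^\theta(b)\nu_\mu^\theta(b')$. Its reciprocal is a sum of exponentials:

$$\frac1{W(\mu)}=\sum_{b_1,b_2}\exp\big\langle\psi_\mu(b_1)+\psi_\mu(b_2)-\psi_\mu(b)-\psi_\mu(b'),\theta\big\rangle.$$

Each exponent is linear in $\mu$, with coefficients in $[-4\beta,4\beta]$. Applying Hoeffding's lemma to each draw in each term gives

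$$\mathbb E\frac1{W(\tilde\mu)}\le\frac{e^{8\beta^2s/q^2}}{W(\mu)}.$$

The first claim now follows from Jensen's inequality and Cauchy–Schwarz:

$$\|A\mu\|^2\le(\mathbb E\|A\tilde\mu\|)^2\le\mathbb E\big[W(\tilde\mu)\|A\tilde\mu\|^2\big]\ \mathbb E\frac1{W(\tilde\mu)}.$$

For the second claim, apply the first to each term of

$$\|u\|_{I_\mu(\theta)}^2=\sum_{\{b,b'\}}\nu^\theta_\mu(b)\nu^\theta_\mu(b')\langle\psi_\mu(b)-\psi_\mu(b'),u\rangle^2,\tag{13}$$

where the sum is over unordered pairs. ∎

### D.3 Proof of Lemma 3

Let $P$ be the orthogonal projection onto a subspace of dimension at most $s$. The unit sphere of that subspace has a $1/2$-net of size at most $5^s$, and $\|P\zeta\|$ is at most twice the maximum of $\langle v,\zeta\rangle$ over the net. By (3),

$$\mathbb P(\|P\zeta\|^2>26s+16x)\le e^{-x}\qquad(x\ge0).\tag{14}$$

Put $f(\mu)=\|G^{-1/2}\zeta\|^2_{I_\mu(\theta)}$. Since $f\le\tau\|\zeta\|^2$, (14) settles the case $H=d$. It remains to prove the bound with $k\log(em/k)+\Lambda$ in place of $H$.

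For a pair $j=\{b,b'\}$, define

$$W_j(\mu)=\nu^\theta_\mu(b)\nu^\theta_\mu(b'),\qquad A_j\mu=G^{-1/2}(\psi_\mu(b)-\psi_\mu(b')),\qquad t_j(\mu)=W_j(\mu)\|A_j\mu\|^2.$$

By (13), $f(\mu)=\sum_jW_j(\mu)\langle A_j\mu,\zeta\rangle^2$ and $\sum_jt_j(\mu)\le\tau$.

*Claim.* Let $\mathcal F$ be a finite family of sets of strategies, each spanning a space of dimension at most $s\ge1$. Put $\bar t_{F,j}=\sup_{\mu\in F}t_j(\mu)$, and suppose that $\sum_{F,j}\bar t_{F,j}\le\tau e^h$ with $h\ge0$. Then, with probability at least $1-e^{-L}$, we have $f\lesssim\tau(s+h+L)$ on every $F\in\mathcal F$.

To prove this, let $X_{F,j}$ be the squared norm of the projection of $\zeta$ onto the span of $A_jF$. Put $y=26s+16(h+L)$. For $\mu\in F$,

$$f(\mu)\le\sum_jt_j(\mu)X_{F,j}\le\tau y+\sum_{F',j}\bar t_{F',j}(X_{F',j}-y)_+.$$

Integrating (14) gives $\mathbb E(X_{F',j}-y)_+\le16e^{-h-L}$. The last sum thus has expectation at most $16\tau e^{-L}$. By Markov's inequality, it is at most $16\tau$ with probability at least $1-e^{-L}$. This proves the claim.

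*Case 1: $k=\lceil\beta^2\rceil$.* Lemma 2 gives $\sup f\le e^8\max_{\mathcal N_k}f$. Apply the claim to the singletons of $\mathcal N_k$, with $s=1$ and

$$h=\log\binom{m+k-1}k\le k\log(2em/k).$$

*Case 2: $k=n$.* Fix $\mu$. The strategies $\mu'$ with $\nu^\theta_{\mu'}=\nu^\theta_\mu$ form a polytope defined by nonnegativity and $n$ linear equations, namely normalization and $n-1$ logit differences. On this polytope each $W_j$ is constant, so $f$ is convex. Its maximum is attained at a vertex, which has at most $n$ nonzero entries.

It therefore suffices to apply the claim to the faces of the simplex with $n$ vertices. Here $s=n$ and

$$h=\log\Big(n^2\binom mn\Big)\lesssim n\log(em/n).$$

*Case 3: $k=m$.* Take $\mathcal F=\{\Delta(\mathcal A)\}$ and $s=m$. Clearly $\sum_j\sup_\mu t_j(\mu)\le n^2\tau$. Lemma 2 with $q=\lceil\beta\rceil$ also gives

$$\sum_j\sup_\mu t_j(\mu)\le e^{8m}\sum_{\mu\in\mathcal N_q}\sum_jt_j(\mu)\le e^{8m}|\mathcal N_q|\,\tau.$$

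Moreover,

$$|\mathcal N_q|\le\binom{m+q}m\le\big(2e(1+\beta/m)\big)^m.\tag{15}$$

The better of the two bounds allows $h\lesssim m+\Lambda$. ∎

### D.4 Proof of Theorem 2

Each batch has at most $N/4+d^2+1\le N/3$ rounds. Put $L=\log(4/\delta)$. By (4), $\rho^2(d\log(en)+L)$ is at most a small constant.

In each of the two stages, with probability at least $1-e^{-L}$,

$$\|\zeta\|^2\le26d+16L\le\frac1{64\rho^2}.\tag{16}$$

Indeed, the proof of (14) with $s=d$ and $x=L$ uses (3) only at $t=\frac12\sqrt{26d+16L}\le2/\rho$, where Lemma 6 provides it. For the second stage, this holds conditionally on the first.

**Design.** Condition on a first stage satisfying (16). Lemma 7 gives $|\theta_0-\theta|_*\le1/2$. The second-stage list of strategies is now fixed, and $G,\zeta,\xi,\Delta$ refer to it from here on. By (12) and Fact 2,

$$\operatorname{tr}(G^{-1}I_\mu(\theta))\le\tau:=4ed/N\qquad\text{for all }\mu.$$

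**Main term.** On (16), $\zeta=\tilde\zeta$. Apply Lemma 3 to $\tilde\zeta$. Outside a further event of probability $e^{-L}$,

$$\sup_\mu\|\xi\|^2_{I_\mu(\theta)}\lesssim\tau(H+L).$$

**Remainder.** Apply Lemma 6 and a union bound to the at most $mn^2$ feature differences. Outside another event of probability $e^{-L}$, we have $|\xi|_*^2\le4\rho^2(\log(mn^2)+L)$. Also, $|\xi|_*^2\le\rho^2\|\zeta\|^2\lesssim\rho^2(d+L)$. Since $H\ge\min\{d,\log(em)\}$, these two bounds give

$$|\xi|_*^2\lesssim\rho^2(H+\log n+L).$$

By Lemma 7,

$$\|\Delta-\xi\|_G^2\lesssim\rho^2(d+L)(H+\log n+L)\lesssim H+L.$$

The last step uses $\rho^2(d+L)\le1$ and $\rho^2d\log n\le1$.

**Conclusion.** The trace bound implies $I_\mu(\theta)\preceq\tau G$. Hence $\sup_\mu\|\Delta\|^2_{I_\mu(\theta)}\lesssim\tau(H+L)$, while $|\Delta|_*\le1/2$. The total failure probability is at most $4e^{-L}=\delta$, and none of the events depends on $r$. Lemma 1 gives the high-probability bound.

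The algorithm does not depend on $\delta$. Integrating the bound over $\delta\in[1/N,1)$, and using $\operatorname{SubOpt}\le2R_{\max}$ on the remaining probability $1/N$, gives the bound in expectation. ∎

### D.5 Proof of Theorem 3

The lower bound is Theorem 1(a). Theorem 2 gives the upper bound when $V_{C_0}=\min\{d,mn\}$. In the remaining case $d\ge m$, so $H\ge\log(em)$. It therefore suffices to show that, for large $N$,

$$\mathfrak R_N\lesssim(1+\beta/m)^{Cm}\sqrt{m\log(em)/N}.\tag{17}$$

**The design.** Let $q=1$ if $\beta\le m$, and $q=\lceil\beta\rceil$ otherwise. Put

$$B=e^{4\min\{\beta,m\}},\qquad T=Bq^2|\mathcal N_q|/m\ge1.$$

We have $(1+\beta/m)^m\ge\max\{1+\beta,\,2^{\min\{\beta,m\}}\}$. Together with $|\mathcal N_1|=m$ and (15), this gives $T(1+\beta)\le(1+\beta/m)^{Cm}$.

Collect one batch from $w_0$ and one from the uniform distribution on $\mathcal N_q$, and use the MLE. For large $N$, this takes at most $N$ rounds.

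**Linearization.** Fix $r$ with $\|r\|_\infty\le1$, and put $\Gamma(\mu)=G^{-1/2}\nabla_\theta J_\theta(\mu)$. With $X=\langle\psi_\mu,u\rangle$, the first two derivatives of $x\mapsto J_{\theta+xu}(\mu)$ are $\operatorname{Cov}(r_\mu,X)$ and $\mathbb E[(r_\mu-\mathbb Er_\mu)(X-\mathbb EX)^2]$. They are bounded in absolute value by $|u|_*$ and $2|u|_*^2$.

If $\rho\|\zeta\|\le1/8$, Lemmas 6 and 7 give $|\Delta-\xi|_*+|\Delta|_*^2\lesssim\rho^2\|\zeta\|^2$. Otherwise $\operatorname{SubOpt}\le2\le128\rho^2\|\zeta\|^2$. Since $\mathbb E\|\zeta\|^2=d$,

$$\mathbb E\operatorname{SubOpt}(\hat\mu)\le2\,\mathbb E\sup_\mu|\langle\Gamma(\mu),\tilde\zeta\rangle|+C\rho^2d.\tag{18}$$

The last term is $O(nd^2e^{2\beta}/N)$, which is negligible in (17) for $N\ge N_0$.

**Nearby grid points.** Fix $\mu$. Choose an integer vector $p\ge\lfloor(q-1)\mu\rfloor$ with sum $q-1$, and put $\mu^a=(p+e_a)/q$. These are $m$ distinct points of $\mathcal N_q$.

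Both $\mu$ and $\mu^a$ dominate $\lfloor(q-1)\mu\rfloor/q$, whose mass is at least $1-m/q$. Their total variation distance is thus at most $\min\{1,m/q\}$. Logit differences are averages of numbers in $[-2\beta,2\beta]$, so they change by at most $4\beta$ times this distance. Dropping the superscript $\theta$, we obtain

$$\nu_\mu\le B\nu_{\mu^a}\ \text{ for every }a,\qquad\text{and hence}\qquad\nu_\mu\le T\bar\nu,$$

where $\bar\nu$ is the average response over $\mathcal N_q$.

**Increments.** Fix $u$ with $\|u\|_G=1$. Extend $\psi_w$ and $r_w$ linearly to $w\in\mathbb R^m$, and put $X_w=\langle\psi_w,u\rangle$ and $z_w=\langle\psi_w,\theta\rangle$.

If the entries of $w$ sum to zero, then $X_w=q\sum_aw_aX_{\mu^a}$. Cauchy–Schwarz and Fact 1 give

$$\operatorname{Var}_{\nu_\mu}X_w\le q^2\|w\|^2B\sum_a\|u\|^2_{I_{\mu^a}(\theta)}\le\frac{4Tm}N\|w\|^2.$$

Likewise, $\operatorname{Var}_{\nu_\mu}X_{\mu^a}\le4Tm/N$. Writing $X_\mu=X_{\mu^a}+X_{\mu-\mu^a}$ gives $\operatorname{Var}_{\nu_\mu}X_\mu\lesssim Tm/N$.

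Now $\langle\nabla_\theta J_\theta(\mu),u\rangle=\operatorname{Cov}_{\nu_\mu}(r_\mu,X_\mu)$, so $\|\Gamma(\mu)\|\lesssim\sqrt{Tm/N}$. The derivative of this covariance in a zero-sum direction $w$ is

$$\operatorname{Cov}(r_w,X_\mu)+\operatorname{Cov}(r_\mu,X_w)+\mathbb E\big[(r_\mu-\mathbb Er_\mu)(X_\mu-\mathbb EX_\mu)(z_w-\mathbb Ez_w)\big],$$

with all moments under $\nu_\mu$. Define the Hilbert norm

$$\|w\|_\circ^2=\|w\|^2+\mathbb E_{\bar\nu}r_w^2+\mathbb E_{\bar\nu}z_w^2.$$

By Cauchy–Schwarz, $|r_\mu|\le1$ and $\nu_\mu\le T\bar\nu$, the derivative is at most $CT\sqrt{m/N}\,\|w\|_\circ$ in absolute value. Integrating along a segment and taking the supremum over $u$,

$$\|\Gamma(\mu)-\Gamma(\mu')\|\lesssim T\sqrt{m/N}\,\|\mu-\mu'\|_\circ.$$

**Comparison.** Let $Y_w$ be the centered Gaussian process that is linear in $w$ and has variance $\|w\|_\circ^2$. Its supremum over the simplex is attained at a vertex, and $\|e_a\|_\circ^2\le2+\beta^2$. Hence $\mathbb E\sup_\mu Y_\mu\lesssim(1+\beta)\sqrt{\log m}$.

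Multiply $\tilde\zeta$ by an independent uniform sign. This makes the process in (18) symmetric without changing its absolute value. By Lemma 6, its increments have sub-Gaussian norm at most $C\|\Gamma(\mu)-\Gamma(\mu')\|$. Fact 4 and the bound on $\|\Gamma(\mu)\|$ give

$$\mathbb E\sup_\mu|\langle\Gamma(\mu),\tilde\zeta\rangle|\lesssim T(1+\beta)\sqrt{m\log(em)/N}.$$

This proves (17). For the last sentence of the theorem, the first condition gives $V_{c_0}=V_{C_0}$, and $\beta\le1$ gives $V_{C_0}\le e^{C_0}V_{c_0}$. ∎

## E Useful results

**Fact 1 (Covariance comparison).** If probability vectors satisfy $P\le BP'$ entrywise, then $\operatorname{Cov}_P(X)\preceq B\operatorname{Cov}_{P'}(X)$. This follows from $\operatorname{Var}Y=\min_y\mathbb E(Y-y)^2$.

**Fact 2 (Kiefer and Wolfowitz, 1960; matrix form).** Let the convex hull of a compact set $\mathcal M$ of positive semidefinite $d\times d$ matrices contain a positive definite matrix. A maximizer $W$ of $\log\det$ on this hull is a mixture of at most $d^2+1$ members of $\mathcal M$, and $\operatorname{tr}(W^{-1}A)\le d$ for all $A\in\mathcal M$. The first statement is Carathéodory's theorem. The second follows by differentiating $\log\det((1-x)W+xA)$ at $x=0$.

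**Fact 3 (Pinsker and Fano inequalities).** If $|X|\le1$, then $|\mathbb E_{\mathbb P}X-\mathbb E_{\mathbb Q}X|\le\sqrt{2\,\mathrm{KL}(\mathbb P\|\mathbb Q)}$. Every event $E$ satisfies $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$.

**Fact 4 (Talagrand's comparison inequality; Vershynin, 2018, Section 8.6).** Let $(X_x)$ be a centered process and $(Y_x)$ a centered Gaussian process, both separable. If $\|X_x-X_y\|_{\psi_2}\le B\|Y_x-Y_y\|_{L^2}$ for all $x,y$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm, then $\mathbb E\sup_xX_x\le CB\,\mathbb E\sup_xY_x$. If $X$ is symmetric, it follows that $\mathbb E\sup_x|X_x|\le\mathbb E|X_{x_0}|+2CB\,\mathbb E\sup_xY_x$ for any $x_0$.
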